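# The limit laws of the Kaplan–Meier mean and their domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the lifetimes are heavy-tailed or the censoring is strong, the variance in Stute's central limit theorem is infinite. Assuming that the proportion of uncensored extremes has a positive limit, we find all the nondegenerate laws to which the rescaled error of the Kaplan–Meier mean can converge. We prove that convergence takes place if and only if the truncated variance is regularly varying with index in $(-1,0]$. Besides the normal law, the limits form a two-parameter family whose members are in general not stable. We construct one confidence interval that is asymptotically exact whenever a limit law exists, with no second-order condition. For heavy tails outside Stute's range, the order of its length cannot be improved.

**Keywords:** Confidence interval; Domain of attraction; Heavy tails; Kaplan–Meier integral; Large deviations; Random censoring.

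**AMS 2020 Subject Classification:** 60F05; 62N02; 62G32; 62G15.

## 1. Introduction

Consider independent nonnegative lifetimes $X_1,\dots,X_n$ with continuous cumulative distribution function (cdf) $F$ and finite mean $\mu$. They are censored by an independent sample $Y_1,\dots,Y_n$ with continuous cdf $G$, where $Y_i=\infty$ is allowed. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$. With $\overline F:=1-F$, the cdf $H$ of the $Z_i$ satisfies $\overline H=\overline F\,\overline G$. Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the order statistics and $\delta_{[i:n]}$ for their concomitants. The Kaplan–Meier curve, set to zero from the largest observation on, and the area under it are
$$
\overline F_n(x):=\mathbf 1\{x<Z_{n:n}\}\prod_{Z_{i:n}\le x}\Big(1-\frac{\delta_{[i:n]}}{n-i+1}\Big),\qquad \widetilde\mu_n:=\int_0^\infty\overline F_n(x)\,dx .
$$

Gill (1983), Stute (1995) and Akritas (2000) proved central limit theorems for such integrals when the asymptotic variance is finite. Soltane, Meraghni and Necir (2015) considered heavy tails,
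$$
\lim_{z\to\infty}\frac{\overline F(xz)}{\overline F(z)}=x^{-1/\gamma_1},\qquad \lim_{z\to\infty}\frac{\overline G(xz)}{\overline G(z)}=x^{-1/\gamma_2},\qquad x>0, \tag{1.1}
$$
and observed that Stute's conditions fail in the range
$$
\mathcal R:=\{(\gamma_1,\gamma_2):\ \gamma_2/(1+2\gamma_2)<\gamma_1<1\}.
$$
Following Peng (2001), they replaced the $k$ largest observations by a fitted tail. Their estimator is asymptotically normal under second-order conditions, provided that $k$ suits an unknown second-order function. For related tail integrals, see Beirlant, Worms and Worms (2019), Bladt and Rodionov (2023) and Necir, Guesmia and Meraghni (2026). These works obtain normal limits by restricting the censoring or by modifying the statistic.

This leaves three questions. What are the limit laws of $\widetilde\mu_n$ itself, and when does it have one? Is there a valid confidence interval under (1.1) alone? Can tail fitting improve on $\widetilde\mu_n$ without further assumptions? We answer all three.

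For complete data, the answer to the first question is the classical theory of stable domains of attraction (Feller, 1971, Section XVII.5). Studentized means were treated by Logan et al. (1973) and Romano and Wolf (1999). The classical converse rests on the fact that a sum of $2n$ terms is the sum of two independent sums of $n$ terms. The Kaplan–Meier mean has no such property. We recover the missing scaling relation from the large deviations of the possible limits.

Our description of these limits adapts the Poisson series of LePage, Woodroofe and Zinn (1981) and the subsequence method of Csörgő, Haeusler and Mason (1988). Wellner (1985) obtained Poisson limits for the product-limit estimator when the censoring law degenerates with $n$.

For $0<u\le1$, set
$$
Q(u):=\inf\{x\ge0:\overline H(x)\le u\},\qquad S(u):=\overline F(Q(u)),\qquad R(u):=\int_{Q(u)}^\infty\overline F(x)\,dx,
$$
$$
\sigma^2(u):=\int_0^{Q(u)}\Big(\int_x^\infty\overline F(y)\,dy\Big)^2\frac{dF(x)}{\overline F(x)\overline H(x)},\qquad r_n:=\frac{\sigma(1/n)}{\sqrt n}.
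$$
Thus $\sigma^2(u)$ is the usual asymptotic variance, truncated at $Q(u)$. Our standing assumption is
$$
\lim_{u\downarrow0}\frac{S(ux)}{S(u)}=x^p,\quad x>0,\qquad\text{for some }0<p\le1. \tag{1.2}
$$
It holds if $\mathbb P(\delta=1\mid Z=z)\to p$ at the upper endpoint of $H$, as in Einmahl, Fils-Villetard and Guillou (2008). It also holds under (1.1), with $p=\gamma_2/(\gamma_1+\gamma_2)$. It places no restriction on $H$.

To define the limit laws, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process $\Pi$ on $(0,\infty)$. Give them independent Bernoulli$(p)$ marks $d_1,d_2,\dots$, and put
$$
M_j:=\lim_{m\to\infty}m^p\prod_{i=j+1}^m\Big(1-\frac{d_i}{i}\Big),\qquad \mathcal E(x):=x^{-p}M_{\Pi(x)}\mathbf 1\{x\ge\Gamma_1\}.
$$
Since $\sum(d_i-p)/i$ converges almost surely, $M_j$ exists, is positive for $j\ge1$, and satisfies $M_j\sim j^p$. For $0<a<1/2$, define the $L^1$-limit
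$$
V_{p,a}:=\lim_{A\to\infty}\int_0^A(\mathcal E(x)-1)\,ax^{a-1}dx .
$$

The results are stated in Section 2, illustrated in Section 3 and proved in Section 4. The auxiliary limit theorem and the large deviation estimates are in the Appendix.

## 2. Main results

Our main theorem identifies the limit laws and their domains of attraction.

**Theorem 2.1.** *Assume (1.2). There exist constants $c_n>0$ such that $(\widetilde\mu_n-\mu)/c_n$ has a nondegenerate limit law if and only if*
$$
\lim_{u\downarrow0}\frac{\sigma^2(ux)}{\sigma^2(u)}=x^{2a-1},\quad x>0,\qquad\text{for some }0<a\le\tfrac12. \tag{2.1}
$$
*In that case*
$$
\frac{\widetilde\mu_n-\mu}{r_n}\overset d\to\begin{cases}\mathcal N(0,1)&\text{if }a=1/2,\\[2pt] \sqrt{(1-2a)/p}\;V_{p,a}&\text{if }a<1/2.\end{cases}
$$

**Corollary 2.1.** *Assume (1.2), and let $H$ belong to a max-domain of attraction with extreme value index $\gamma<p$. Then (2.1) holds with $a=\min(p-\gamma,1/2)$. If $p-\gamma<1/2$, then $r_n\sim\sqrt{p/(1-2a)}\,R(1/n)$ and*
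$$
(\widetilde\mu_n-\mu)/R(1/n)\overset d\to V_{p,p-\gamma}.
$$
*In particular, under (1.1) with $\gamma_1<1$ a limit law always exists, and it is non-normal exactly when $(\gamma_1,\gamma_2)\in\mathcal R$.*

**Remark 2.1.** The law of $V_{1,a}$ is stable with index $1/(1-a)$. For $p<1$, Lemma 5.1 and Proposition 5.2 give
$$
\mathbf EV_{p,a}=-\frac{\Gamma(1-p+a)}{\Gamma(1-p)},\qquad -\log\mathbb P(V_{p,a}<-y)\asymp y^{1/a}\quad(y\to\infty).
$$
So the limit is centred below zero and is not normal. If $p-a<1/2$, it has finite variance (Lemma 5.1), and hence it is not stable.

We turn to confidence intervals. Put
$$
D_n(k):=\sum_{j=k+1}^n\frac{\delta_{[n-j+1:n]}}{j(j-1)}\Big(\int_{Z_{n-j+1:n}}^\infty\overline F_n(x)\,dx\Big)^2 .
$$
Then $s_n^2:=D_n(1)$ is the Greenwood variance estimator. Let $T_n:=(\widetilde\mu_n-\mu)/s_n$, with $T_n:=0$ if $s_n=0$. With $k:=\lfloor\sqrt n\rfloor$, set
$$
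\widehat p:=\frac1k\sum_{j=1}^k\delta_{[n-j+1:n]},\qquad \widehat a:=\frac12-\frac12\log_2\frac{D_n(k)}{D_n(2k)} .
$$
Either one is replaced by $1/n$ if it is undefined or smaller than $1/n$.

In the *reference model* with parameters $(p,a)$, the $Z_i$ are generalized Pareto, with $Q(u)=\int_u^1v^{a-p-1}dv$, and the $\delta_i$ are Bernoulli$(p)$ and independent of them. Here $\overline F=\overline H^{\,p}$, $R(u)=u^a/a$ and $\mu=1/a$. Let $q_n(t)$ be the $t$-quantile of $T_n$ in the reference model with parameters $(\widehat p,\widehat a)$. It can be computed by simulation.

**Theorem 2.2.** *Assume (1.2) and (2.1). For $0<\alpha<1$, the interval*
$$
\big[\,\widetilde\mu_n-s_nq_n(1-\alpha/2),\ \ \widetilde\mu_n-s_nq_n(\alpha/2)\,\big]
$$
*covers $\mu$ with probability tending to $1-\alpha$, and its length is $O_{\mathbb P}(r_n)$. If $a=1/2$, then $q_n(t)$ tends in probability to the standard normal $t$-quantile.*

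To show that the rate $r_n$ cannot be improved, fix $(\gamma_1,\gamma_2)\in\mathcal R$ and a cdf $G$ as in (1.1). Let $C_0$ be the space of continuous functions on $[1,\infty)$ that vanish at infinity, with the supremum norm. Each $g\in C_0$ defines a tail satisfying (1.1),
$$
\overline F_g(x):=\exp\Big\{-\frac1{\gamma_1}\int_1^xe^{g(y)}\frac{dy}y\Big\},\qquad x\ge1.
$$
We write $\mathbb P_g$, $\mu_g$ and $r_n(g)$ for the corresponding quantities. A property holds for *generic* $g$ if it holds on a countable intersection of dense open sets. Such a set is dense by Baire's theorem.

**Theorem 2.3.**

(i) *Let $\mu_n^*$ be any estimators such that $\mu_n^*-\mu_g=o_{\mathbb P_g}(r_n(g))$ for all $g$ in a dense set. Then, for generic $g$, we have $|\mu_n^*-\mu_g|/r_n(g)\to\infty$ in $\mathbb P_g$-probability along a subsequence.*

(ii) *Let $I_n$ be any closed confidence intervals whose length is $o_{\mathbb P_g}(r_n(g))$ for all $g$ in a dense set. Then $\liminf_n\mathbb P_g(\mu_g\in I_n)=0$ for generic $g$.*

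**Remark 2.2.** The estimator of Soltane et al. (2015) has an error of order $R(k/n)/\sqrt k=o(r_n)$. If their conditions hold for one $F_g$, they still hold after adding a compactly supported function to $g$, and hence on a dense set. By part (i), their gain under second-order conditions is paid for by an unbounded loss for generic heavy tails. Neither a data-driven $k$ nor a bias correction can keep the gain and avoid the loss. The argument is of the superefficiency type that goes back to Le Cam (1953).

**Remark 2.3.** Theorems 2.1 and 2.2 apply to $\int\phi\,dF$ for any integrable, continuous, strictly increasing $\phi\ge0$, by transforming the data. We do not treat centrings other than the true mean, or censoring for which (1.2) fails.

## 3. Examples

*Heavy tails.* Under (1.1) we have $p-\gamma=p(1-\gamma_1)$. The Fréchet and Burr designs of Soltane et al. (2015) have $0.3\le\gamma_1\le0.5$ and $0.4\le p\le0.7$, so that $0.20\le a\le0.49$. In all of them the error of $\widetilde\mu_n$ has order $n^{-a}$, and the limit is neither normal nor stable. Log-gamma lifetimes, whose second-order parameter is in general zero, are covered as well.

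*Exponential times.* If $F$ and $G$ are exponential, then $\gamma=0$, $p=\mathbb P(\delta=1)$ and $R(u)=\mu u^p$. When $p<1/2$,
$$
n^p(\widetilde\mu_n/\mu-1)\overset d\to V_{p,p},\qquad \mathbf EV_{p,p}=-1/\Gamma(1-p).
$$
When $p=1/2$, the limit is normal and $r_n=\mu\sqrt{(\log n)/(2n)}$.

## 4. Proofs

The letters $c,C$ denote positive constants that may change. Convergence of monotone functions means convergence at the continuity points of the limit.

The variable $U:=\overline H(Z)$ is uniform. Put $\pi(u):=\mathbb P(\delta=1\mid U=u)$. Since $\mathbb P(Z\in dx,\delta=1)=\overline H\,dF/\overline F$, we have $\overline F=S(\overline H)$ and
$$
S(u)=\exp\Big\{-\int_u^1\frac{\pi(v)}v\,dv\Big\},\qquad \sigma^2(u)=\int_u^1\frac{R^2(v)\pi(v)}{v^2}\,dv .
$$
As $0\le\pi\le1$, condition (1.2) says that $\pi(u\,\cdot)\to p$ weak\* in $L^\infty$ on bounded intervals. The function $R$ is the distribution function of the image of $\overline F(x)dx$ under $\overline H$. It is positive, with $R(0+)=0$ and $R(1)=\mu$.

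We have $\sigma^2(v)\ge R^2(v)(2v)^{-1}\log\{S(2v)/S(v)\}$. By (1.2) and the boundedness of $R$, there is therefore $u_0>0$ such that
$$
R^2(v)\le Cv\,\sigma^2(u),\qquad u\le u_0,\ \ u\le v\le1. \tag{4.1}
$$

Let $\xi_j:=n\overline H(Z_{n-j+1:n})$, $d_{j,n}:=\delta_{[n-j+1:n]}$ and $\Pi_n(x):=\#\{j:\xi_j\le x\}$. Thus the $\xi_j$ are $n$ ordered uniform points of $(0,n]$, and a point at $x$ has mark $1$ with probability $\pi_n(x):=\pi(x/n)$. On this scale, the ratio $\overline F_n/\overline F$ becomes
$$
\mathcal E_n(x):=\mathbf 1\{x\ge\xi_1\}\exp\Big\{\int_x^n\frac{\pi_n(y)}y\,dy\Big\}\prod_{j>\Pi_n(x)}\Big(1-\frac{d_{j,n}}j\Big).
$$
Values at the jump points play no role, because almost surely these points are not atoms of a given measure. With $\psi_n(x):=R(x/n)/r_n$, we get
$$
\frac{\widetilde\mu_n-\mu}{r_n}=V_n:=\int_{(0,n]}(\mathcal E_n-1)\,d\psi_n,\qquad \frac{\sigma^2(x/n)}{\sigma^2(1/n)}=w_n(x):=\int_x^n\frac{\psi_n^2\pi_n}{y^2}\,dy .
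$$
Also $D_n(k)/r_n^2=\Sigma_n(\xi_k)$ and $s_n^2/r_n^2=\Sigma_n(0)$, where
$$
\Sigma_n(A):=\sum_{j\ge2,\ \xi_j>A}\frac{d_{j,n}}{j(j-1)}\Big(\int_{(0,\xi_j]}\mathcal E_n\,d\psi_n\Big)^2 .
$$

Call $\psi:(0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and right-continuous, and $\omega_\psi(A):=\int_A^\infty\psi^2(x)x^{-2}dx$ is finite for $A>0$. Then
$$
\psi^2(x)\le x\,\omega_\psi(A),\qquad x\ge A. \tag{4.2}
$$
For such $\psi$, put
$$
V(\psi):=\lim_{A\to\infty}\Big\{\int_{(0,A]}\mathcal E\,d\psi-\psi(A)\Big\},\qquad \Sigma(\psi):=\sum_{j\ge2}\frac{d_j}{j(j-1)}\Big(\int_{(0,\Gamma_j]}\mathcal E\,d\psi\Big)^2 .
$$

### 4.1. Proof of Theorem 2.1

By (4.1), $\psi_n^2(x)\le Cx$ on $[1,n]$. By Helly's theorem, every subsequence of $(\psi_n)$ has a convergent subsequence. Let $\mathcal K$ be the set of all subsequential limits; it is closed.

If $\psi_n\to\psi$ along a subsequence, then, since $w_n(1)=1$, the function $\psi$ is admissible and
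$$
w_n(x)\to w(x):=\kappa^2+p\,\omega_\psi(x),\qquad\text{where }\kappa^2:=1-p\,\omega_\psi(1)\ge0. \tag{4.3}
$$
For $\lambda>0$, apply Proposition 5.1 with sample size $\lfloor\lambda n\rfloor$ and normalization $r_n$. Along the same subsequence,
$$
\frac{\widetilde\mu_{\lfloor\lambda n\rfloor}-\mu}{r_n}\overset d\to W_\lambda:=V(\psi(\cdot/\lambda))+\kappa\lambda^{-1/2}\mathcal N, \tag{4.4}
$$
where $\mathcal N$ is standard normal and independent of the marked Poisson process.

By (4.3) and the monotonicity of $\sigma^2$, condition (2.1) is equivalent to the statement that $\mathcal K$ consists of the single function
$$
\psi(x)=\sqrt{(1-2a)/p}\;x^a . \tag{4.5}
$$
Here $\kappa=0$ if $a<1/2$, and $\kappa=1$ if $a=1/2$. Sufficiency and the form of the limit now follow from (4.4) with $\lambda=1$.

For necessity, suppose that $(\widetilde\mu_n-\mu)/c_n\overset d\to W$ with $W$ nondegenerate.

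*Step 1: all the $W_\lambda$ are multiples of $W$.* If $p<1$, Lemma 5.1 gives
$$
\mathbf EW_\lambda=-\frac{\lambda^{1-p}}{\Gamma(1-p)}\int_0^\infty\psi(x)x^{-p}e^{-\lambda x}dx. \tag{4.6}
$$
If $p=1$, then $M_j=j$ and $\mathcal E(x)=\Pi(x)/x$. Hence $\lambda W_\lambda$ has the law at time $\lambda$ of a Lévy process. At time $1$ this process has mean $-\psi(0+)$ and Gaussian variance $\kappa^2$. Its Lévy measure is the image of Lebesgue measure under $x\mapsto\int_{[x,\infty)}y^{-1}d\psi(y)$.

In both cases $W_\lambda$ is not almost surely zero, because $(\psi,\kappa)\ne(0,0)$. So no limit point of $c_{\lfloor\lambda n\rfloor}/r_n$ along the subsequence is $0$ or $\infty$. For every $\psi\in\mathcal K$ we therefore have
$$
W_\lambda\overset d=b(\lambda)W,\qquad 0<b(\lambda)<\infty,\quad\lambda>0, \tag{4.7}
$$
where $b$ may depend on $\psi$.

*Step 2: the case $p=1$.* By (4.7), $W$ is strictly stable, integrable and nondegenerate. It is thus centred, with an index $1/(1-a)\in(1,2]$. Uniqueness of the Lévy–Khintchine representation shows that every $\psi\in\mathcal K$ equals (4.5).

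From now on $p<1$. By (4.6), (4.7) and the uniqueness of Laplace transforms, for $a>0$,
$$
b(\lambda)=b(1)\lambda^{-a}\ \text{ for all }\lambda\quad\Longrightarrow\quad\psi(x)=\psi(1)x^a . \tag{4.8}
$$

*Step 3: some member of $\mathcal K$ has $\kappa>0$.* For any admissible $\psi$,
$$
V(\psi)\ge-\psi(A)+\int_{(A,\infty)}(\mathcal E-1)\,d\psi .
$$
Take $A=Ly^2$ with $L$ fixed, so that $\psi(A)=o(y)$ by (4.2). Lemma 5.2 gives $\mathbb P(V(\psi)<-y)\le Ce^{-cLy^2}$ for large $y$. Since $L$ is arbitrary, $y^{-2}\log\mathbb P(V(\psi)<-y)\to-\infty$.

For the member with $\kappa>0$, it follows that $\log\mathbb P(W_\lambda<-y)\sim-\lambda y^2/(2\kappa^2)$. Hence $b(\lambda)=b(1)\lambda^{-1/2}$. By (4.8), $\psi(x)=\psi(1)\sqrt x$, and admissibility forces $\psi=0$. Thus $\mathbf EW=0$. By (4.6), every member of $\mathcal K$ then vanishes, which is (4.5) with $a=1/2$.

*Step 4: every member of $\mathcal K$ has $\kappa=0$.* Fix $\psi\in\mathcal K$, and rescale $W$ so that $b(1)=1$. For $t>0$, put $h(t):=\sqrt{t\,w(t)}$. Passing from $n$ to $\lfloor n/t\rfloor$ shows that $\psi(t\,\cdot)/h(t)\in\mathcal K$. Choose $t_j\to\infty$ such that
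$$
\varphi_j:=\psi(t_j\,\cdot)/h(t_j)\to\varphi\in\mathcal K .
$$
Since $p\,\omega_{\varphi_j}(1)=p\,\omega_\varphi(1)=1$, we have $\omega_{\varphi_j}(A)\to\omega_\varphi(A)$ for all $A$. So Proposition 5.2 applies. Moreover, $\varphi$ is not constant, for otherwise $V(\varphi)$, and with it $W$, would be degenerate.

Let $\Psi(y):=-\log\mathbb P(W<-y)$. Along a further subsequence, $y\mapsto\Psi(h(t_j)y)/t_j$ converges to a nondecreasing right-continuous function $J:(0,\infty)\to[0,\infty]$. By (4.7),
$$
V\big(\varphi_j(\cdot/(\lambda t_j))\big)\overset d=b(\lambda)W/h(t_j).
$$
Apply Proposition 5.2(i) to the sequences $\lambda t_j$ and $t_j$, in both orders, and use right-continuity. This gives
$$
J(y/b(\lambda))=\lambda J(y),\qquad y,\lambda>0. \tag{4.9}
$$

By Proposition 5.2(ii), $0<J(y_0)<\infty$ for some $y_0$. Hence $J$ is not constant and $b$ is strictly decreasing. By (4.9), $J$ is invariant under dilation by the factor $b(\lambda\lambda')/(b(\lambda)b(\lambda'))$. A nonconstant monotone function is invariant under no dilation other than the identity. So $b$ is multiplicative, and $b(\lambda)=\lambda^{-a}$ for some $a>0$.

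By (4.8) and admissibility, $\psi$ is the function (4.5) with $a<1/2$. Finally, Proposition 5.2(ii) with $\varphi_j=\psi$ gives $\Psi(y)\asymp y^{1/a}$. Thus $W$ determines $a$, and $\mathcal K$ has only one element. $\square$

### 4.2. Proof of Corollary 2.1

Put $a_0:=p-\gamma$. The domain of attraction condition gives $(Q(ux)-Q(u))/f(u)\to\int_x^1y^{-\gamma-1}dy$, where $f$ is regularly varying at zero with index $-\gamma$ (de Haan and Ferreira, 2006, Theorems 1.1.6 and B.2.1). Hence
$$
R(2u)-R(u)\sim S(u)f(u)\int_1^2x^{a_0-1}dx .
$$
Summing over $u/2,u/4,\dots$ with Potter's bounds shows that $R$ is regularly varying with index $a_0$. So every $\psi\in\mathcal K$ equals $\psi(1)x^{a_0}$.

If $a_0\ge1/2$, admissibility gives $\psi=0$. If $a_0<a'<1/2$, Potter's bounds give $\psi_n(x)\le Cx^{a'}$ on $[1,n]$, and so $\kappa=0$. In both cases (4.5) holds, and the equivalent for $r_n$ follows from the convergence of $\psi_n(1)$.

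Under (1.1), $\gamma=p\gamma_1$. The inequality $p(1-\gamma_1)<1/2$ is then the same as $\gamma_1>\gamma_2/(1+2\gamma_2)$. $\square$

### 4.3. Proof of Theorem 2.2

Let $\psi$ be the function (4.5). By Proposition 5.1, $T_n$ converges in law. The limiting cdf $K_{p,a}$ is standard normal if $a=1/2$, and is that of $V(\psi)/\sqrt{\Sigma(\psi)}$ otherwise.

We first show that $K_{p,a}$ is continuous for $a<1/2$. Condition on the marks and on $\Gamma_2,\Gamma_3,\dots$. Then $\zeta:=M_1\int_{\Gamma_1}^{\Gamma_2}x^{-p}d\psi$ has no atoms, and
$$
V(\psi)=\zeta+v,\qquad\Sigma(\psi)=\sum_{j\ge2}\frac{d_j(\zeta+\rho_j)^2}{j(j-1)},
$$
with fixed numbers $v$ and $\rho_2<\rho_3<\cdots$. The second expression is a quadratic in $\zeta$ with no real zero. So for each $t$, the equation $(\zeta+v)^2=t^2\Sigma(\psi)$ is not an identity in $\zeta$ and has at most two roots. Continuity follows.

Next we prove that $(\widehat p,\widehat a)$ is consistent. Let $A=A_n\to\infty$ with $A/n\to0$. The number of points with mark $1$ in $(0,A]$ is binomial, with mean $\int_0^A\pi_n\sim pA$. Since $\xi_k/k\to1$ in probability, $\widehat p\to p$.

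By (4.1), $\sup_{x\ge A}\psi_n^2(x)/x^2\le Cw_n(A)/A$. By (2.1) and Potter's bounds, $Aw_n(A)\to\infty$. Hence (5.4) and (5.5) give $\Sigma_n(A)/w_n(A)\to1$ in probability. As $\Sigma_n$ is monotone, (2.1) yields $D_n(k)/D_n(2k)\to2^{1-2a}$, that is, $\widehat a\to a$.

Now consider reference models with parameters $(p_n,a_n)\to(p,a)$, where $a_n\le1/2$. In these models $\pi_n\equiv p_n$ and
$$
\psi_n(x)=x^{a_n}\Big(p_n\int_1^ny^{2a_n-2}dy\Big)^{-1/2}.
$$
These functions satisfy the conditions of Proposition 5.1 with the limit (4.5), also when $a=1/2$. So the cdf of $T_n$ in these models tends to $K_{p,a}$, and the convergence is uniform because $K_{p,a}$ is continuous.

By consistency, $K_{p,a}(q_n(t))\to t$ in probability. Under the true law, $K_{p,a}(T_n)$ is asymptotically uniform on $(0,1)$. This gives the coverage and the claim for $a=1/2$. The bound on the length follows from the tightness of $q_n(t)$ and $s_n/r_n$. $\square$

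### 4.4. Proof of Theorem 2.3

By Corollary 2.1, we may take $r_n(g):=R_g(1/n)$. For fixed $n$, both $\mu_g$ and $r_n(g)$ are continuous in $g$, and the law of the sample is continuous in total variation. Hence, for each integer $L\ge2$, the sets
$$
O_L:=\{g:\ \mathbb P_g(|\mu_n^*-\mu_g|>Lr_n(g))>1-1/L\ \text{ for some }n\ge L\},
$$
$$
O_L':=\{g:\ \mathbb P_g(\mu_g\in I_n)<1/L\ \text{ for some }n\ge L\}
$$
are open. It suffices to show that they are dense.

Fix $g$ in the dense set of the statement, $0<\varepsilon\le1$ and $t>0$. Let $\beta$ be a nonzero continuous function supported in $[1,2]$, with $0\le\beta\le1$. Put $x_n:=Q_g(t/n)$ and $g_n:=g+\varepsilon\beta(\cdot/x_n)$. By regular variation, with $a=p(1-\gamma_1)$,
$$
\frac{\mu_g-\mu_{g_n}}{r_n(g)}\to t^am(\varepsilon), \tag{4.10}
$$
where
$$
m(\varepsilon):=\frac{1-\gamma_1}{\gamma_1}\int_1^\infty y^{-1/\gamma_1}\Big(1-\exp\Big\{-\int_1^y\frac{e^{\varepsilon\beta(z)}-1}{\gamma_1z}\,dz\Big\}\Big)dy
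$$
is positive and strictly increasing in $\varepsilon$.

(i) We have $\overline F_g/C\le\overline F_{g_n}\le\overline F_g$. Hence $r_n(g_n)\le R_g(C/n)\le C'r_n(g)$ for large $n$, with $C'$ independent of $t$. With $\beta_n:=g_n-g$, the Kullback–Leibler divergence of the sample law under $g_n$ from that under $g$ is
$$
n\int_{x_n}^{2x_n}\big(\beta_ne^{\beta_n}-e^{\beta_n}+1\big)\,\overline H_{g_n}\frac{dF_g}{\overline F_g}\le Ct .
$$
A bounded divergence implies contiguity. So $\mu_n^*-\mu_g=o_{\mathbb P}(r_n(g))$ under $\mathbb P_{g_n}$ as well. Choose $t$ with $t^am(\varepsilon)>2LC'$. By (4.10), $g_n\in O_L$ for large $n$, and $\|g_n-g\|\le\varepsilon$.

(ii) Take $t=1/(3L)$, and use the $3L$ perturbations with amplitudes $l\varepsilon/(3L)$, $1\le l\le3L$. By (4.10), their means are at least $cr_n(g)$ apart. With $\mathbb P_g$-probability tending to one, $I_n$ contains at most one of these means. So one of them is covered with $\mathbb P_g$-probability at most $1/(3L)+o(1)$.

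The perturbed sample laws agree with $\mathbb P_g$ on $\{Z_{n:n}\le x_n\}$, an event of probability at least $1-t$. Under its own law, that mean is therefore covered with probability at most $2/(3L)+o(1)$. Thus $O_L'$ contains a point within $\varepsilon$ of $g$. $\square$

## 5. Appendix

Here $\pi_n:(0,n]\to[0,1]$ is any measurable function, and $\psi_n$ is the distribution function of any finite measure on $(0,n]$. The quantities $\mathcal E_n,V_n,w_n,\Sigma_n$ are defined from them as in Section 4. The value $n=\infty$ refers to the Poisson model, with $\pi_\infty\equiv p$ and $\mathcal E_\infty=\mathcal E$.

Let $x$ run downwards, which is the direction of increasing lifetime. Put $\mathcal E_n^*(x):=\mathcal E_n(x)$ for $x\ge\xi_1$, and $\mathcal E_n^*(x):=(1-d_{1,n})\mathcal E_n(\xi_1)$ for $x<\xi_1$. This is the product-limit martingale of Gill (1983). It starts at $1$, jumps by $-\mathcal E_n/\Pi_n$ at each point with mark $1$, and its predictable variation has density
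$$
\mathcal E_n^2(x)\,\pi_n(x)/(x\,\Pi_n(x)),\qquad x\ge\xi_1. \tag{5.1}
$$
The same description holds for $n=\infty$. Indeed, given $\Pi(B)$ and the marked points beyond $B$, the points in $(0,B]$ form an ordinary sample, and $\mathcal E^*(B)\to1$ as $B\to\infty$.

For $x\le A$, put
$$
\mathcal E_n^A(x):=\mathbf 1\{x\ge\xi_1\}\exp\Big\{\int_x^A\frac{\pi_n(y)}y\,dy\Big\}\prod_{\Pi_n(x)<j\le\Pi_n(A)}\Big(1-\frac{d_{j,n}}j\Big).
$$
This depends only on the marked points in $(0,A]$ and has mean at most $1$. Also $\mathcal E_n(x)=\mathcal E_n(A)\,\mathcal E_n^A(x)$.

**Lemma 5.1.** *For admissible $\psi$, the limit $V(\psi)$ exists in $L^1$. If $p<1$, then*
$$
\mathbf EV(\psi)=-\frac1{\Gamma(1-p)}\int_0^\infty\psi(x)x^{-p}e^{-x}dx .
$$
*If $p-a<1/2$, then $V_{p,a}\in L^2$.*

*Proof.* For $j\ge1$, the products $\prod_{j<i\le m}(i-d_i)/(i-p)$ form a mean-one martingale in $m$, with second moments at most $1+C/j$. Hence
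$$
\mathbf EM_j=\frac{\Gamma(j+1)}{\Gamma(j+1-p)},\qquad\mathbf EM_j^2\le j^{2p}(1+C/j).
$$
Since $M_0=(1-d_1)M_1$, averaging over $\Pi(x)$ gives $\mathbf E\mathcal E^*(x)=1$ and $\operatorname{Var}\mathcal E^*(x)\le C/x$ for $x\ge1$. By the martingale property, for $1\le A<B$,
$$
\mathbf E\Big(\int_{(A,B]}(\mathcal E^*-1)\,d\psi\Big)^2\le C\iint_{(A,B]^2}\frac{d\psi(x)\,d\psi(y)}{\max(x,y)}\le C\omega_\psi(A).
$$
Moreover, $\mathcal E^*(x)-\mathcal E(x)=M_0\Gamma_1^{-p}\mathbf 1\{\Gamma_1>x\}$. This vanishes if $p=1$, and has mean $\int_x^\infty y^{-p}e^{-y}dy/\Gamma(1-p)$ if $p<1$. The $L^1$-convergence follows, and Fubini's theorem gives the mean.

The same bounds show that the part of $V_{p,a}$ coming from $x>1$ is in $L^2$. For the other part,
$$
0\le\int_0^1\mathcal E(x)x^{a-1}dx\le M_{\Pi(1)}\int_{\min(\Gamma_1,1)}^1x^{a-p-1}dx .
$$
The right side is in $L^2$ when $p-a<1/2$, because $\mathbf E[M^2_{\Pi(1)}\mid\Gamma_1]$ is bounded. $\square$

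**Lemma 5.2.** *Let $1\le A<n\le\infty$. Let $\psi\ge0$ be nondecreasing and right-continuous, with $\int_A^n\psi^2\pi_nx^{-2}dx\le\omega$ and $\psi^2(x)\le\omega x$ for $x\ge A$. There are absolute constants $c,C$ such that, for $0<\eta\le1$ and $y>0$,*
$$
\mathbb P\Big(\sup_{x\ge A}\big\{|\Pi_n(x)/x-1|+|\mathcal E_n(x)-1|\big\}>\eta\Big)\le Ce^{-c\eta^2A},
$$
$$
\mathbb P\Big(\sup_{x\ge A}\Big|\int_{(x,n]}(\mathcal E_n-1)\,d\psi\Big|>y\Big)\le Ce^{-c\min(y^2/\omega,\,A)}.
$$

*Proof.* The process $\Pi_n(x)/x$ is a martingale as $x$ decreases. Doob's inequality and Chernoff's bound give the estimate for it.

We use Bernstein's inequality (van de Geer, 1995, Lemma 2.1). A martingale starting at zero, with jumps at most $b$ and predictable variation at most $v$, reaches $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2by)\}$.

Let $n<\infty$, and stop as soon as $\Pi_n(x)<x/2$ or $\mathcal E_n^*(x)\ge2$. By (5.1), on $[A,n]$ the stopped $\mathcal E_n^*$ has jumps at most $4/A$ and predictable variation at most $8/A$. This proves the first bound. It also shows that stopping occurs in $[A,n]$ with probability at most $Ce^{-cA}$.

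Let $\mathcal M(x)$ be the stochastic integral of $\psi$ against $\mathcal E_n^*$, from $n$ down to $x$. By Fubini's theorem,
$$
\int_{(x,n]}(\mathcal E_n^*-1)\,d\psi=\mathcal M(x)-\psi(x)(\mathcal E_n^*(x)-1). \tag{5.2}
$$
If $\psi(x)>0$, this also equals $\psi(x)\int_{(x,n]}\mathcal M\,d(-1/\psi)$. In all cases its absolute value is at most $\sup_{z\ge x}|\mathcal M(z)|$. The stopped $\mathcal M$ has jumps at most $4\sqrt{\omega/A}$ and predictable variation at most $8\omega$. The second bound follows, since $y\sqrt{A/\omega}\ge\min(y^2/\omega,A)$.

For $n=\infty$, apply the same argument to the increments from $B$ down to $A$, and let $B\to\infty$. The boundary term $\psi(B)(\mathcal E^*(B)-1)$ tends to zero in $L^2$, by (4.2) and the variance bound in Lemma 5.1. $\square$

**Proposition 5.1.** *Let $n\to\infty$ along a sequence. Suppose that $\int_0^x\pi_n\to px$ for all $x>0$, where $0<p\le1$. Suppose also that $\psi_n\to\psi$, that $\psi_n^2(x)\le Cx$ on $[1,n]$, and that $w_n(1)\to\kappa^2+p\,\omega_\psi(1)<\infty$. Then*
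$$
(V_n,\Sigma_n(0))\overset d\to\big(V(\psi)+\kappa\mathcal N,\ \Sigma(\psi)+\kappa^2\big),
$$
*where $\mathcal N$ is standard normal and independent of the marked Poisson process.*

*Proof.* For every $A$, we have $w_n(A)\to\kappa^2+p\,\omega_\psi(A)$. So we may choose $B_n\to\infty$, $B_n<n$, with $w_n(B_n)\to\kappa^2$. Let $\mathcal M_n$ be the martingale in (5.2) for $\psi_n$, and stop it as in Lemma 5.2.

On $[B_n,n]$ its jumps are $O(B_n^{-1/2})$. Its predictable variation there is $(1+o_{\mathbb P}(1))w_n(B_n)$, by (5.1) and Lemma 5.2. The martingale central limit theorem gives $\mathcal M_n(B_n)\overset d\to\kappa\mathcal N$.

Given the marked points beyond $B_n$, the other $\Pi_n(B_n)$ points are independent and uniform on $(0,B_n]$, with marks governed by $\pi_n$. Since $\Pi_n(B_n)/B_n\to1$, their conditional law converges in probability to that of the marked Poisson process. The two convergences are therefore joint, with independent limits.

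Let $A$ be a continuity point of $\psi$, and put $V_n^A:=\int_{(0,A]}\mathcal E_n^Ad\psi_n-\psi_n(A)$. By (5.2), on $\{\Pi_n(A)\ge1\}$,
$$
V_n=V_n^A+\mathcal M_n(B_n)+\{\mathcal M_n(A)-\mathcal M_n(B_n)\}+(\mathcal E_n(A)-1)V_n^A. \tag{5.3}
$$
The stopped third term has variance at most $8(w_n(A)-w_n(B_n))$, which tends to $8p\,\omega_\psi(A)$. The fourth term is $O_{\mathbb P}(\psi_n(A)/\sqrt A)$, since $\mathbf E|V_n^A|\le2\psi_n(A)$. By (4.2), both are negligible when $n\to\infty$ and then $A\to\infty$.

Take a representation in which the marked points converge almost surely. Then $\mathcal E_n^A$ vanishes near zero, stays bounded, and converges uniformly away from the $\Gamma_j$. The $\Gamma_j$ are not atoms of $\psi$. Hence $V_n^A$ converges to its Poisson analogue $V_\infty^A$. The bound for the fourth term also shows that $V_\infty^A\to V(\psi)$ in probability as $A\to\infty$.

For the second coordinate, put
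$$
\Delta_n:=\sup_x\Big|\int_{(0,x]}(\mathcal E_n-1)\,d\psi_n\Big|,\qquad\Sigma_n^\circ(A):=\sum_{\xi_j>A}d_{j,n}\frac{\psi_n^2(\xi_j)}{\xi_j^2}.
$$
Lemma 5.2 and the bound $\mathbf E\mathcal E_n\le1$ show that $\Delta_n=O_{\mathbb P}(1)$. Now use Minkowski's inequality, the identity $j=\Pi_n(\xi_j)$ and the bound $\sum_{j>k}1/(j(j-1))\le1/k$. As $A\to\infty$, uniformly in $n>A$, they give
$$
\Sigma_n(A)^{1/2}=(1+o_{\mathbb P}(1))\,\Sigma_n^\circ(A)^{1/2}+O_{\mathbb P}(A^{-1/2}). \tag{5.4}
$$
The variable $\Sigma_n^\circ(A)$ is a sum of independent terms, with
$$
\mathbf E\Sigma_n^\circ(A)=w_n(A),\qquad\operatorname{Var}\Sigma_n^\circ(A)\le w_n(A)\sup_{x\ge A}\frac{\psi_n^2(x)}{x^2}. \tag{5.5}
$$
So $\Sigma_n(A)-\kappa^2$ is negligible when $n\to\infty$ and then $A\to\infty$.

The remaining sum $\Sigma_n(0)-\Sigma_n(A)$ equals $\mathcal E_n^2(A)$ times the same sum formed with $\mathcal E_n^A$. The latter converges jointly with $V_n^A$ to its Poisson analogue, which tends to $\Sigma(\psi)$ as $A\to\infty$. This limit is finite, since the estimates above make $\Sigma_n(0)$ tight. Letting $n\to\infty$ and then $A\to\infty$ completes the proof (Billingsley, 1999, Theorem 3.2). $\square$

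The last proposition replaces the additivity of sums. It says that the exponential rate of the lower deviations is proportional to the intensity.

**Proposition 5.2.** *Let $\varphi_j\to\varphi$ be admissible functions with $\omega_{\varphi_j}(A)\to\omega_\varphi(A)$ for all $A>0$. Put*
$$
\ell_j(N,y):=N^{-1}\log\mathbb P\big(V(\varphi_j(\cdot/N))<-y\big),
$$
*and let $N_j\to\infty$ and $N_j'\to\infty$.*

(i) *If $0<y'<y$, then $\limsup_j\ell_j(N_j,y)\le\liminf_j\ell_j(N_j',y')$.*

(ii) *If $\varphi(0+)<y<\varphi(\infty)$, then $-\infty<\liminf_j\ell_j(N_j,y)\le\limsup_j\ell_j(N_j,y)<0$.*

*Proof.* Let $N$ stand for $N_j$ or $N_j'$, and let $A$ be a continuity point of $\varphi$. Write
$$
V:=V(\varphi_j(\cdot/N))=\mathcal E(NA)K-\varphi_j(A)+L,
$$
where
$$
K:=\int_{(0,A]}\mathcal E_\infty^{NA}(Nx)\,d\varphi_j(x)\ge0,\qquad L:=\int_{(A,\infty)}(\mathcal E(Nx)-1)\,d\varphi_j(x).
$$
Lemma 5.2, applied at the level $NA$, gives
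$$
\mathbb P(|L|>\eta)\le C\exp\{-cN\min(\eta^2/\omega_{\varphi_j}(A),\,A)\}. \tag{5.6}
$$
We shall use the following monotonicity twice. If the first few points are deleted and the others are renumbered, no factor $1-d_i/i$ increases. Hence neither $\mathcal E$ nor $\mathcal E_\infty^{NA}$ increases.

*Part (ii).* For the upper bound, choose $A$ with $\varphi(A)<y$, and use $V\ge-\varphi_j(A)+L$ with (5.6).

For the lower bound, choose $A$ with $\varphi(A)>y$. The event $\{\Pi(NA)=0\}$ has probability $e^{-NA}$. Conditioning on it has the same effect in law as deleting the points in $(0,NA]$. After this deletion, $V$ is at most $-\varphi_j(A)+L$, where $L$ is computed before the deletion. By (5.6), $\mathbb P(V<-y)\ge e^{-NA}(1-o(1))$.

*Part (i).* Let $\ell:=\limsup_j\ell_j(N_j,y)$. We may assume that $\ell>-\infty$. Put $\eta:=(y-y')/6$ and $V^A:=K-\varphi_j(A)$.

First we reduce the problem to a bounded interval. Consider the event
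$$
|L|\le\eta,\qquad|\mathcal E(NA)-1|\le\min\{1/2,\ \eta/(2\varphi_j(A))\}.
$$
On this event, either of the inequalities $V<-\eta$ and $V^A<0$ implies $K\le2\varphi_j(A)$, and hence $|V-V^A|\le2\eta$. By Lemma 5.2 and (4.2), the complement of the event satisfies a bound of the form (5.6). Fix $A$ so large that this bound is at most $Ce^{(\ell-1)N}$ for large $j$. Then, for $z>\eta$,
$$
\begin{aligned}
\mathbb P(V<-z)&\le\mathbb P(V^A<-z+2\eta)+Ce^{(\ell-1)N},\\
\mathbb P(V^A<-z)&\le\mathbb P(V<-z+2\eta)+Ce^{(\ell-1)N}.
\end{aligned} \tag{5.7}
$$

Next we introduce a continuous functional of the counting paths. For $0\le x\le A$, let $Nf_N(x)$ be the number of points in $(0,Nx]$, and let $Nf_N^1(x)$ be the number of those with mark $1$. The pair $\mathbf f_N=(f_N,f_N^1)$ satisfies a large deviation principle in the supremum norm, with speed $N$. Its rate function $\mathcal I$ has compact level sets, and is finite only at continuous nondecreasing paths starting from zero. This is Mogulskii's theorem for Poisson processes (Dembo and Zeitouni, 1998, Theorem 5.1.2 and Exercise 5.2.12).

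Let $0<\varepsilon<A/4$. Take a continuous $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. For nondecreasing paths, define
$$
\Phi(\mathbf f,\varphi):=\int_{(0,A]}\chi(f(x))\Big(\frac Ax\Big)^p\exp\Big\{-\int_{(x,A]}\frac{df^1}f\Big\}\,d\varphi(x)-\varphi(A).
$$
Suppose that $\mathbf f_j\to\mathbf f$ uniformly and $\mathcal I(\mathbf f)<\infty$. The integrands then vanish on a common neighbourhood of zero for large $j$. They converge uniformly to a continuous function, as an integration by parts in the inner integral shows. Thus $\Phi(\mathbf f_j,\varphi_j)\to\Phi(\mathbf f,\varphi)$.

Write $\Phi_N:=\Phi(\mathbf f_N,\varphi_j)$. The contraction principle for continuously convergent maps gives
$$
\begin{aligned}
\limsup_j\frac1{N_j}\log\mathbb P(\Phi_{N_j}\le-z)&\le-\inf\{\mathcal I(\mathbf f):\Phi(\mathbf f,\varphi)\le-z\}\\
&\le\liminf_j\frac1{N_j'}\log\mathbb P(\Phi_{N_j'}<-z+\eta).
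\end{aligned} \tag{5.8}
$$

It remains to compare $\Phi_N$ with $V^A$. For $i\ge2$, we have $e^{-1/i-1/i^2}\le1-1/i\le e^{-1/i}$. The left inequality gives $K\ge e^{-1/(\varepsilon N)}(\Phi_N+\varphi_j(A))$. So, for $z>0$ and large $j$,
$$
\mathbb P(V^A<-z)\le\mathbb P(\Phi_N\le-z+\eta). \tag{5.9}
$$

For the other direction, delete the first $k:=\lceil2\varepsilon N\rceil$ points of $(0,NA]$, or all of them if there are fewer. The new $\mathcal E_\infty^{NA}(Nx)$ vanishes unless $\chi(f_N(x))=1$, and it never exceeds the old one. Hence the new $V^A$ is at most the old $\Phi_N$.

Ordered marked Poisson configurations on $(0,NA]$ have density $e^{-NA}\prod_ip^{d_i}(1-p)^{1-d_i}$. Integrating out the deleted points shows that the law of the new configuration has, with respect to the Poisson law, a density at most
$$
\sum_{l\le k}\frac{(NA)^l}{l!}\le\Big(\frac{eNA}k\Big)^k .
$$
Therefore
$$
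\mathbb P(\Phi_N<-z)\le(eNA/k)^k\,\mathbb P(V^A<-z). \tag{5.10}
$$

Apply in turn the first line of (5.7), then (5.9), (5.8), (5.10), and the second line of (5.7). The threshold moves by $6\eta$ in all, and we obtain
$$
\ell\le\max\Big\{\liminf_j\ell_j(N_j',y'),\ \ell-1\Big\}+2\varepsilon\log\frac{eA}{2\varepsilon}.
$$
Letting $\varepsilon\downarrow0$ proves (i). $\square$
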